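# A Short Proof of the Adaptive Detection Rate for Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei (2014) showed that the Exponential Scan Test detects all smooth slope functions above the adaptive detection boundary of the functional linear model. We give a short, self-contained proof that never compares sample eigenfunctions with population ones. Given the design, the signal seen by the test is a quadratic form in the truncated sample covariance. Weyl's inequality compares this form with its population version, and Jensen's inequality bounds the latter from below. The test and the rate are unchanged, while the eigen-gap condition and the kurtosis condition on the scores are no longer needed. Separately, we correct the statement of the matching lower bound and prove it directly.

**Keywords:** Functional linear regression, adaptive testing, detection boundary, truncated covariance operator

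## 1. INTRODUCTION

Consider $n$ independent observations from the functional linear model

$$Y_i=b_0+\langle X_i,\theta\rangle+\sigma Z_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are copies of a centered random element $X$ of $L_2[0,1]$, the $Z_i$ are standard Gaussian and independent of the $X_i$, and the slope $\theta\in L_2[0,1]$ is unknown. The global testing problem asks whether $\theta=0$.

Cardot, Ferraty, Mas & Sarda (2003) tested this hypothesis with a prescribed number of principal components. Lei (2014) and Hilgert, Mas & Verzelen (2013) made the approach adaptive by scanning a geometric sequence of dimensions. Other tests have been built from smoothing splines (Qu & Wang 2017) and bootstrapped maxima (Lin & Lin 2021).

Let $\beta$ be the smoothness of $\theta$, let the covariance eigenvalues decay like $j^{-\gamma}$, and put

$$r_n^*=\left(\frac{\sqrt{\log\log n}}{n}\right)^{\frac{2\beta}{4\beta+2\gamma+1}}.$$

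Two statements identify this rate as the adaptive detection boundary.

**P1.** Lei's Exponential Scan Test is uniformly consistent against smooth slopes with $\|\theta\|/\sigma\ge r_n$, provided that $r_n/r_n^*\to\infty$.

**P2.** No test improves on $r_n^*$ simultaneously for all $\beta$ in an interval.

Our main purpose is to simplify the proof of **P1**, the main theorem of Lei (2014). The difficulty is to show that the leading *sample* principal components retain enough signal. Lei expands the retained signal into a main term and five error terms. These are controlled through an eigenfunction perturbation bound of Meister (2011), under an eigen-gap condition. Hilgert et al. (2013), who measure separation in the prediction norm, use perturbation theory for random operators and eighth moments.

We use no expansion. The retained signal is exactly $\langle\theta,\widehat\Gamma_m\theta\rangle$, where $\widehat\Gamma_m$ is the rank $m$ truncation of the sample covariance $\widehat\Gamma$. If $\Gamma$ is the population covariance, with eigenvalues $\kappa_j$, then

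$$\|\widehat\Gamma_m-\Gamma\|_{\rm op}\le\kappa_{m+1}+2\|\widehat\Gamma-\Gamma\|_{\rm op},
\qquad
\langle\theta,\Gamma\theta\rangle\ge c\,r_n^{\gamma/\beta}\|\theta\|^2 \tag{2}$$

for every alternative $\theta$. At one of the scanned dimensions the first bound is $o_P(r_n^{\gamma/\beta})$, so almost all the signal is retained. Chebyshev's inequality then gives the power.

Neither inequality in (2) is new, and both are proved below. The first is standard in low-rank approximation (Achlioptas & McSherry 2007), where spectral gaps are known to be unnecessary (Drineas & Ipsen 2018). The second is the interpolation that links direct and indirect testing in inverse problems (Laurent, Loubes & Marteau 2011; Marteau & Mathé 2013). Lei's own discussion suggests that a lower bound on the projected signal might remove the eigen-gap condition, and Wahl (2018) avoids subspace distances in the related prediction problem. Our contribution is the observation that (2) suffices for **P1**.

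Section 2 describes the test, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix. The proof of **P1** consists of Appendices A.1 and A.2. Theorem numbers in Lei (2014) refer to the manuscript of August 5, 2013.

## 2. PROBLEM FORMULATION AND METHODOLOGY

We keep Lei's standing conventions: $b_0=0$ (see Remark 2.2), $\mathbb E\|X\|^2<\infty$, and the law of $X$ gives no mass to finite dimensional subspaces. The responses, covariates and errors are collected in $\mathbf Y$, $\mathbf X$ and $\mathbf Z$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the $L_2$, operator and Hilbert–Schmidt norms.

### 2.1 Functional principal components regression

Write the population and sample covariance operators as

$$\Gamma=\mathbb E(X\otimes X)=\sum_j\kappa_j\,\phi_j\otimes\phi_j,\qquad
\widehat\Gamma=\frac1n\sum_{i=1}^nX_i\otimes X_i=\sum_j\widehat\kappa_j\,\widehat\phi_j\otimes\widehat\phi_j,$$

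with non-increasing eigenvalues and orthonormal bases $(\phi_j)$ and $(\widehat\phi_j)$. Almost surely $\widehat\kappa_n>0$. For $j,m\le n$, define

$$\widehat\theta_j=\frac1{n\widehat\kappa_j}\sum_{i=1}^nY_i\langle X_i,\widehat\phi_j\rangle,\qquad
W_m=\frac n{\sigma^2}\sum_{j\le m}\widehat\kappa_j\widehat\theta_j^2,\qquad
\widehat\Gamma_m=\sum_{j\le m}\widehat\kappa_j\,\widehat\phi_j\otimes\widehat\phi_j .$$

The following least squares identity is a form of Lei's Lemma 2.1. It is proved in Appendix A.1.

**Lemma 2.1.** *Given $\mathbf X$, the variables $\sqrt{n\widehat\kappa_j}\,\widehat\theta_j$, $j\le n$, are independent and Gaussian, with means $\sqrt{n\widehat\kappa_j}\langle\theta,\widehat\phi_j\rangle$ and variance $\sigma^2$. Hence $W_m$ is conditionally $\chi^2_m$ with noncentrality*

$$\delta_m=n\sigma^{-2}\langle\theta,\widehat\Gamma_m\theta\rangle .$$

*Its conditional mean is $m+\delta_m$ and its conditional variance is $2m+4\delta_m$.*

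**Remark 2.2.** An unknown intercept is handled by centering the data. The vectors $u_j$ of Appendix A.1 are then orthogonal to constants, so Lemma 2.1 holds for $j,m\le n-1$. Centering changes $\widehat\Gamma$ by an operator of norm $\|\bar X\|^2=O_P(1/n)$, so the proof of Theorem 3.1 is unaffected.

### 2.2 The Exponential Scan Test

Choose integers $m_0=m_0(n)\to\infty$ with $m_0=o(\log n)$, and let

$$\mathcal M_n=\{m_02^k:\ 0\le k\le\lceil\log_2(n^{1/3}/m_0)\rceil\}.$$

The largest element of $\mathcal M_n$ lies in $[n^{1/3},2n^{1/3})$. Given a variance estimator $\widehat\sigma^2$, put

$$S_{n,m}=\frac n{\widehat\sigma^2}\sum_{j\le m}\widehat\kappa_j\widehat\theta_j^2,\qquad T_{n,m}=\frac{S_{n,m}-m}{\sqrt{2m}} .$$

Lei's test is

$$\psi_{\rm ES}=\mathbb 1\left\{T_{n,m}\ge4\sqrt{\log\log m}\ \text{ for some }m\in\mathcal M_n\right\}.$$

## 3. THEORETICAL PROPERTIES

Limits are taken as $n\to\infty$, and $a_n=\omega(b_n)$ means that $a_n/b_n\to\infty$.

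### 3.1 The Detection Boundary Framework

For positive constants $c_1,c_2,\gamma$, assume that

$$c_1j^{-\gamma}\le\kappa_j\le c_2j^{-\gamma}\qquad\text{for all }j\ge1. \tag{3}$$

Since $\sum_j\kappa_j<\infty$, this forces $\gamma>1$. For positive $\beta,L,r$, and with $\theta_j=\langle\theta,\phi_j\rangle$, set

$$\Theta(\beta,L)=\Big\{\theta:\sum_jj^{2\beta}\theta_j^2\le L^2\sigma^2\Big\},\qquad
\Theta(\beta,L,r)=\{\theta\in\Theta(\beta,L):\|\theta\|\ge r\sigma\}.$$

The two errors of a test $\psi$ are $\alpha_n(\psi)=\mathbb E_0\psi$ and $\lambda_n(\psi,\Theta)=\sup_{\theta\in\Theta}\mathbb E_\theta(1-\psi)$.

It is convenient to express the rate through a dimension. Put $\nu=4\beta+2\gamma+1$, $\ell_n=\sqrt{\log\log n}$ and $d_n=(n/\ell_n)^{2/\nu}$. Then

$$r_n^*=d_n^{-\beta},\qquad n\,d_n^{-2\beta-\gamma}=\ell_n\sqrt{d_n}. \tag{4}$$

### 3.2 Asymptotic Results

In addition to (3), Lei's Theorem 3.2 assumes

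$$\int\mathbb EX(t)^4dt<\infty,\quad \mathbb E\langle X,\phi_j\rangle^4\le C\kappa_j^2,\quad \kappa_j-\kappa_{j+1}\ge c_3j^{-\gamma-1},\quad 1<\gamma<\beta-\tfrac32. \tag{5}$$

We need only

$$\mathbb E\|X\|^4<\infty,\qquad \nu\ge\max(6,4\gamma). \tag{6}$$

Under (5) we have $\mathbb E\|X\|^4\le\int\mathbb EX(t)^4dt<\infty$ and $\nu>6\gamma+7$. Thus (5) implies (6), and the following theorem contains Lei's.

**Theorem 3.1.** *Assume (1), (3) and (6), and let $\widehat\sigma^2-\sigma^2=o_P(n^{-1/5})$ uniformly over $\Theta(\beta,L)$. If $r_n=\omega(r_n^*)$, then*

$$\alpha_n(\psi_{\rm ES})+\lambda_n\big(\psi_{\rm ES},\Theta(\beta,L,r_n)\big)\to0 .$$

The variance estimator proposed by Lei satisfies the hypothesis, again without an eigen-gap condition (Appendix A.3).

**Lemma 3.2.** *The estimator $\widehat\sigma^2=2\sum_{n/2<j\le n}\widehat\kappa_j\widehat\theta_j^2$ satisfies $\widehat\sigma^2-\sigma^2=O_P(n^{-1/2})$ uniformly over $\Theta(\beta,L)$.*

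We turn to the lower bound. Lei's Theorem 3.4 is worded for a single $\beta$ and every $r_n=o(r_n^*)$. In that literal form it is false: as Lei also observes, the factor $\ell_n$ can be avoided when the smoothness is known. Remark A.2 gives a counterexample. We prove the adaptive form in Appendix A.4, writing $r_n^*(\beta)$ and $d_n(\beta)$ to show the dependence on $\beta$.

**Theorem 3.3.** *Assume (1), (3) and $\mathbb E\langle X,\phi_j\rangle^4\le C\kappa_j^2$ for all $j$. For $0<\beta_1<\beta_2$ and $L>0$, there is an $\varepsilon>0$ such that every sequence of tests satisfies*

$$\liminf_{n\to\infty}\Big[\alpha_n(\psi)+\sup_{\beta_1\le\beta\le\beta_2}\lambda_n\big(\psi,\Theta(\beta,L,\varepsilon r_n^*(\beta))\big)\Big]\ge1 .$$

The moment condition holds for every Gaussian $X$, and the tests may depend on $\sigma$ and on the law of $X$.

## 4. DISCUSSION

The two restrictions on $\nu$ in (6) have separate roles. The condition $\nu\ge6$ places $d_n$ within the range of the scan. The condition $\nu\ge4\gamma$ makes the sampling error $n^{-1/2}$ no larger than the truncation error $d_n^{-\gamma}$.

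Repeated eigenvalues are allowed, which confirms Lei's suggestion that the eigen-gap condition is unnecessary. The smoothness requirement is also weaker. For the value $\gamma=1.1$ used in Lei's first simulation, (5) requires $\beta>2.6$, whereas (6) requires only $\beta\ge0.7$.

## APPENDIX A. TECHNICAL PROOFS

Throughout, $n$ is sufficiently large, by an amount that does not depend on $\theta$.

### A.1 Proof of Lemma 2.1

Let $u_j=(n\widehat\kappa_j)^{-1/2}(\langle X_i,\widehat\phi_j\rangle)_{i\le n}\in\mathbb R^n$. These vectors depend only on $\mathbf X$. They are orthonormal, because $u_j^Tu_k=(\widehat\kappa_j\widehat\kappa_k)^{-1/2}\langle\widehat\phi_j,\widehat\Gamma\widehat\phi_k\rangle$. By (1) and $\widehat\Gamma\widehat\phi_j=\widehat\kappa_j\widehat\phi_j$,

$$\sqrt{n\widehat\kappa_j}\,\widehat\theta_j=u_j^T\mathbf Y=\sqrt{n\widehat\kappa_j}\,\langle\theta,\widehat\phi_j\rangle+\sigma u_j^T\mathbf Z .$$

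Given $\mathbf X$, the $u_j^T\mathbf Z$ are independent standard Gaussian variables. □

### A.2 Proof of Consistency (Theorem 3.1)

Put $s_m=\sqrt{2m\log\log m}$. The event $G=\{|\widehat\sigma^2/\sigma^2-1|\le n^{-1/5}\}$ has probability tending to one, uniformly over $\Theta(\beta,L)$. On $G$, the test rejects exactly when

$$W_m\ge t_m:=(\widehat\sigma^2/\sigma^2)(m+4s_m)$$

for some $m\in\mathcal M_n$. Since $m_0\le m\le2n^{1/3}$, we have $n^{-1/5}(m+4s_m)\le2mn^{-1/5}\le s_m$. Therefore

$$m+3s_m\le t_m\le m+5s_m\qquad\text{on }G,\text{ for all }m\in\mathcal M_n. \tag{A.1}$$

*Type I error.* As in Lei's proof, we use a union bound. For $0\le t\le1/4$ we have $\mathbb Ee^{t(Z_1^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$. Markov's inequality with $t=x/(4m)$ gives $\mathbb P_0(W_m\ge m+x)\le e^{-x^2/(8m)}$ for $0\le x\le m$. Taking $x=3s_m$ and using (A.1),

$$\alpha_n(\psi_{\rm ES})\le\mathbb P_0(G^c)+\sum_{k\ge0}(\log m_0+k\log2)^{-9/4}\to0 .$$

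*Type II error.* Take $m$, $D_n$ and $E_n$ from Lemma A.1 below, and let $\theta\in\Theta(\beta,L,r_n)$. Since $s_m\le\ell_n\sqrt{2m}=o(D_n)$, we have $5s_m\le\delta_m/2$ on $E_n$. On that event, Lemma 2.1 and Chebyshev's inequality give

$$\mathbb P_\theta(W_m<m+5s_m\mid\mathbf X)\le\frac{2m+4\delta_m}{(\delta_m/2)^2}\le\frac{8m}{D_n^2}+\frac{16}{D_n}.$$

By (A.1),

$$\mathbb P_\theta(\psi_{\rm ES}=0)\le\mathbb P_\theta(G^c)+\mathbb P(E_n^c)+\frac{8m}{D_n^2}+\frac{16}{D_n},$$

which tends to zero uniformly in $\theta$. □

**Lemma A.1.** *Assume (3), (6) and $r_n=\omega(r_n^*)$. There are nonrandom $m\in\mathcal M_n$ and $D_n=\omega(\ell_n\sqrt m)$, and events $E_n$ determined by $\mathbf X$ with $\mathbb P(E_n)\to1$, such that on $E_n$*

$$\delta_m\ge D_n\qquad\text{for every }\theta\in\Theta(\beta,L,r_n).$$

*Proof.* By (6), $m_0\le d_n\le n^{1/3}$ and $n^{-1/2}\le d_n^{-\gamma}$. Choose $m\in\mathcal M_n$ with $d_n\le m<2d_n$.

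Let $\theta\in\Theta(\beta,L,r_n)$. The probability weights $p_j=\theta_j^2/\|\theta\|^2$ satisfy $\sum_jp_jj^{2\beta}\le L^2/r_n^2$. The function $x\mapsto x^{-\gamma/(2\beta)}$ is convex and decreasing, so Jensen's inequality gives

$$\frac{\langle\theta,\Gamma\theta\rangle}{\|\theta\|^2}\ge c_1\sum_jp_jj^{-\gamma}\ge c_1(r_n/L)^{\gamma/\beta}=:2a_n. \tag{A.2}$$

By (4), $a_n=\omega(d_n^{-\gamma})$.

Next let $\Delta=\|\widehat\Gamma-\Gamma\|_{\rm op}$. By independence, $\mathbb E\Delta^2\le\mathbb E\|\widehat\Gamma-\Gamma\|_{\rm HS}^2\le\mathbb E\|X\|^4/n$. Some unit vector $v$ in the span of $\widehat\phi_1,\dots,\widehat\phi_{m+1}$ is orthogonal to $\phi_1,\dots,\phi_m$. This gives Weyl's inequality $\widehat\kappa_{m+1}\le\langle v,\widehat\Gamma v\rangle\le\kappa_{m+1}+\Delta$. Hence

$$\|\widehat\Gamma_m-\Gamma\|_{\rm op}\le\widehat\kappa_{m+1}+\Delta\le\kappa_{m+1}+2\Delta=O_P(d_n^{-\gamma}).$$

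So $E_n=\{\|\widehat\Gamma_m-\Gamma\|_{\rm op}\le a_n\}$ has probability tending to one. On $E_n$, (A.2) yields

$$\delta_m=n\sigma^{-2}\langle\theta,\widehat\Gamma_m\theta\rangle\ge n\sigma^{-2}a_n\|\theta\|^2\ge na_nr_n^2=:D_n .$$

Finally, (4) gives $D_n=\omega(nd_n^{-\gamma-2\beta})=\omega(\ell_n\sqrt m)$. □

This completes the proof of the main theorem.

### A.3 Proof of Lemma 3.2

Let $q=\lfloor n/2\rfloor$ and $V=W_n-W_q$, so that $\widehat\sigma^2=2\sigma^2V/n$. By Lemma 2.1, $V$ is conditionally $\chi^2_{n-q}$ with noncentrality

$$\delta\le n\widehat\kappa_{q+1}\|\theta\|^2/\sigma^2\le2L^2\operatorname{tr}\widehat\Gamma .$$

Thus $\mathbb E\delta\le2L^2\mathbb E\|X\|^2$. The formulas for the conditional mean and variance give

$$\mathbb E_\theta|V-n/2|\le\tfrac12+\mathbb E\delta+\sqrt{2n+4\mathbb E\delta}=O(\sqrt n)$$

uniformly over $\Theta(\beta,L)$. □

### A.4 Proof of Lower Bound (Theorem 3.3)

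We mix random sign priors over about $\log n$ scales, following Spokoiny (1996); see also Ingster, Sapatinas & Suslina (2012). Second moment calculations for Gaussian designs appear in Verzelen & Villers (2010) and in Lei's supplement. Conditioning on $\mathbf X$ lets us treat other designs without asymptotic equivalence. By rescaling, take $\sigma=1$.

*The prior.* Let $\mathcal D$ be the set of powers of two in $[d_n(\beta_2),d_n(\beta_1)]$. It has $K\asymp\log n$ elements, all at most $n^{2/3}$. Each $d\in\mathcal D$ equals $d_n(\beta_d)$ for some $\beta_d\in[\beta_1,\beta_2]$. Set

$$\eta=\min\{1/2,\ c_1L^22^{-2\beta_2-\gamma}\},\qquad \tau_d^2=\frac{\eta\ell_n}{n\sqrt d}=\eta\,d^{-2\beta_d-\gamma-1}.$$

Draw $d$ uniformly from $\mathcal D$, draw independent uniform signs $\zeta_j$, and put

$$\theta=\tau_d\sum_{d<j\le2d}\zeta_j\kappa_j^{-1/2}\phi_j .$$

By (3), $\sum_jj^{2\beta_d}\theta_j^2\le L^2$ and $\|\theta\|^2\ge(\eta/c_2)d^{-2\beta_d}$. So $\theta\in\Theta(\beta_d,L,\varepsilon r_n^*(\beta_d))$ with $\varepsilon=\sqrt{\eta/c_2}$.

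Let $\Lambda$ be the likelihood ratio of this mixture to the null. The total error in the theorem is at least $1-\mathbb E_0|\Lambda-1|$. Since $\mathbb E_0(\Lambda\mid\mathbf X)=1$,

$$\mathbb E_0|\Lambda-1|\le\mathbb E\min\Big\{2,\sqrt{\mathbb E_0(\Lambda^2\mid\mathbf X)-1}\Big\}.$$

It therefore suffices to show that $\mathbb E_0(\Lambda^2\mid\mathbf X)\le1+o_P(1)$.

*The second moment.* Let $\xi_{ij}=\kappa_j^{-1/2}\langle X_i,\phi_j\rangle$. For $d,e\in\mathcal D$, let $A_{de}$ be the matrix with entries $\tau_d\tau_e\sum_i\xi_{ij}\xi_{ik}$, where $d<j\le2d$ and $e<k\le2e$. With $\theta'$ an independent copy of $\theta$, integration over $\mathbf Y$ gives

$$\mathbb E_0(\Lambda^2\mid\mathbf X)=\mathbb E_{\theta,\theta'}\exp\big(n\langle\theta,\widehat\Gamma\theta'\rangle\big)=K^{-2}\sum_{d,e}\mathbb E_{\zeta,\zeta'}\exp(\zeta^TA_{de}\zeta'). \tag{A.3}$$

We bound each term by a standard Gaussian comparison. Since $\cosh x\le\exp(x^2/2)$, replacing $\zeta$ and then $\zeta'$ by independent standard Gaussian vectors can only increase the expectation. So if a matrix $A$ has singular values $\rho_i$ with $\rho_i^2\le1/2$, rotation invariance gives

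$$\mathbb E_{\zeta,\zeta'}\exp(\zeta^TA\zeta')\le\prod_i(1-\rho_i^2)^{-1/2}\le\exp(\|A\|_{\rm HS}^2). \tag{A.4}$$

Now $\mathbb EA_{de}=0$ for $d\ne e$, and $\mathbb EA_{dd}=\eta\ell_nd^{-1/2}I_d$. Each entry of $A_{de}$ has variance at most $Cn\tau_d^2\tau_e^2$. Hence $R^2=\sum_{d,e}\|A_{de}-\mathbb EA_{de}\|_{\rm HS}^2$ satisfies

$$\mathbb ER^2\le Cn\Big(\sum_{d\in\mathcal D}d\tau_d^2\Big)^2=O(\ell_n^2n^{-1/3})\to0 .$$

Also $\max_d\|\mathbb EA_{dd}\|_{\rm op}\to0$. With probability tending to one, (A.4) therefore applies to all the $A_{de}$ at once.

We have $\|A_{de}\|_{\rm HS}^2\le R^2$ for $d\ne e$, and $\|A_{dd}\|_{\rm HS}^2\le(\eta\ell_n+R)^2\le\frac12\log\log n+2R^2$. On the same event, (A.3) gives

$$\mathbb E_0(\Lambda^2\mid\mathbf X)\le\exp(2R^2)\Big(1+\frac{\sqrt{\log n}}K\Big)=1+o_P(1).\qquad\square$$

**Remark A.2.** The interval of smoothness values cannot be replaced by a single value. Under (3) and (6), the proof of Lemma A.1 is equally valid with $\ell_n$ replaced by $1$. For any $r_n=\omega(n^{-2\beta/\nu})$, it then supplies $m$ and $D_n=\omega(\sqrt m)$.

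Consider the test that rejects when $S_{n,m}\ge m+D_n/2$, with $\widehat\sigma^2$ from Lemma 3.2. On $G$, its threshold for $W_m$ is $m+(1/2+o(1))D_n$. By Chebyshev's inequality both errors tend to zero, uniformly over $\Theta(\beta,L,r_n)$. This applies to $r_n=n^{-2\beta/\nu}(\log\log n)^{\beta/(2\nu)}$, which is $o(r_n^*)$.
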